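\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{hyperref}
\usepackage{algorithm}
\usepackage{algpseudocode}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Gr}{\mathcal G}
\newcommand{\PS}{\mathsf P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\amin}{\alpha_{\min}}
\newcommand{\amax}{\alpha_{\max}}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}

\title{The exact minimax rate of global optimization by random walks on Grassmannians}
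\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gupta, Miller, Ravikumar and Venkatesan minimize a continuous loss on $\R^d$ by a walk which, in each round, solves the problem on $T$ random $k$-planes through the current point. They show that a gap parameter $\theta>0$ gives a contraction by $1-\theta/\sqrt2$ in each of $n$ rounds, once $T$ is of order $\theta^{-2}\log n$.
We determine the rate exactly. The worst-case expected error of the walk is $(1-\kappa_T(\theta))^n$ for an explicit $\kappa_T(\theta)$, and no adaptive randomized algorithm that inspects $T$ planes per round does better. This is an identity, valid for all $d>k>1$, all $n$ and $T$, and all $0<\theta<\frac12$. Batches of size $2/\theta$ already give the factor $1-\theta$, and no batch size gives a factor below $1-2\theta$.
We also remove the assumption of a positive gap. Every continuous coercive loss has a positive \emph{gap profile}, and the profile determines the optimal worst-case number of rounds up to an absolute constant.
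The lower bounds come from a Venetian-blind construction that prescribes the distribution of restricted minima at all points simultaneously.
\end{abstract}

\section{Introduction}

\subsection{Motivation: how much does a gap guarantee?}

Suppose that a continuous loss $\ell:\R^d\to\R$ can be minimized on any $k$-dimensional linear subspace. The random-subspace walk of \cite{GMRV} proceeds in rounds. It draws $T$ random $k$-planes through its current point, minimizes $\ell$ on each, and moves to the best point found. Its analysis rests on the \emph{gap parameter} $\Theta_\ell$. This is the infimum, over base points, of the standard deviation of the restricted minimum divided by its range.

The main theorem of that paper \cite[Theorem~3]{GMRV} assumes $\Theta_\ell\ge\theta>0$. It states that, after an initial round, $n$ rounds contract the error by $(1-\theta/\sqrt2)^n$ with probability at least $(1-(1-\theta^2/2)^T)^n$. This probability is bounded away from zero only when $T$ is at least of order $\theta^{-2}\log n$.

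Three questions remain. What is the true rate for a given batch size $T$? Could a more careful choice of planes do better? And what happens when $\Theta_\ell=0$?

\subsection{An exact rate for every batch size}

For $0<\theta\le\frac12$ put
\begin{equation}\label{eq:kappa}
\kappa_T(\theta)\ =\ \theta\cdot\min\left\{\frac{1-(1-p)^T}{\sqrt{p(1-p)}}\ :\ 0<p\le\tfrac12,\ \ p(1-p)\ge\theta^2\right\}.
\end{equation}
Scale losses so that their restricted minima range over an interval of length at most $1$. Theorems~\ref{thm:upper} and~\ref{thm:lower} show that, for $\theta<\frac12$,
\begin{equation}\label{eq:minimax}
\inf_{\text{algorithms}}\ \ \sup_{\ell:\ \Theta_\ell\ge\theta}\ \Ex\big[\ell(\hat x)-\min\ell\big]\ =\ \big(1-\kappa_T(\theta)\big)^n ,
\end{equation}
and that the walk attains the infimum. Here an algorithm may choose any $T$ planes in each of $n$ rounds, see all of $\ell$ on those planes, and output any point $\hat x$. There is no error term, and the dimensions $d>k>1$ are arbitrary.

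The quantity $\kappa_T(\theta)$ is of order $\min(\theta,T\theta^2)$ and increases to $2\theta$ as $T\to\infty$. Solving subproblems in parallel therefore gives a proportional speedup until $T$ is about $1/\theta$. Beyond that point it gains only a constant factor in the worst case, whatever the algorithm.

\subsection{Losses without a gap}

Restricting the infimum in $\Theta_\ell$ to points where the range exceeds $\epsilon$ gives a \emph{gap profile} $\Theta_\ell(\epsilon)$, which is positive for every $\epsilon>0$. With $\theta_i=\Theta_\ell(2^{-i})$, the walk reaches error $2^{-m}$ in at most $3W$ rounds on average, where
\begin{equation}\label{eq:W}
W\ =\ \sum_{i=1}^m w_i,\qquad w_i\ =\ \max\Big(\frac1{\theta_i},\ \frac1{T\theta_i^2}\Big).
\end{equation}
For every $T$ and every prescribed sequence $\frac1{16}\ge\theta_1\ge\theta_2\ge\cdots$, this is optimal among all algorithms up to an absolute constant.

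\subsection{Hard losses from Venetian blinds}

Most of the work is in the lower bounds. The usual device of hiding a small round well is not enough for (\ref{eq:minimax}). Near the rim of such a well almost every plane finds the bottom, so the variance collapses, and $\Theta_\ell$ is an infimum over \emph{all} points. In addition, a large batch can see through several nested wells at once.

We use wells that are met by a prescribed family of planes and are nearly invisible to all other planes, from every outside viewpoint. By nesting them we build a loss whose restricted minima have nearly the same prescribed distribution, up to scale, at every point. No choice of a plane then yields more than one new sample from that distribution.

\subsection{Organization of this paper}

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:prelim} proves three lemmas, on best-of-$T$ sampling, on filters, and on random labels. Section~\ref{sec:upper} analyzes the walk, and Section~\ref{sec:lower} proves its optimality. Section~\ref{sec:disc} describes the limits of the results.

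\section{Related Work}\label{sec:related}

\textbf{Random-subspace methods.} The walk, the gap parameter, and the idea of converting variance into progress toward the global minimum are due to \cite{GMRV}, which is the closest earlier work. That paper proves no lower bounds. Cartis, Massart and Otemissov \cite{CMO} study global optimization of Lipschitz functions on random affine subspaces, by estimating the probability of meeting a ball of near-minimizers. Stich, M\"uller and G\"artner \cite{SMG} analyze minimization along random lines for smooth convex functions. These two works rely on regularity assumptions and do not concern the gap parameter.

\textbf{Probabilistic tools.} For $T=1$, Lemma~\ref{lem:best} is a consequence of the Bhatia--Davis inequality \cite{BD}. Iterating a one-step bound in expectation is the standard drift method; see \cite{DJW}. The gap profile is modelled on average conductance and the spectral profile of a Markov chain \cite{LK,GMT}. Lemma~\ref{lem:labels} uses the counting argument of Vapnik and Chervonenkis \cite{VC}. Testing algorithms on a random instance goes back to Yao \cite{Yao}, and comparing a run with one that ignores undiscovered parts of the instance is common in oracle complexity; see, e.g., \cite{WS}.

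\textbf{Sets with prescribed shadows.} Lemma~\ref{lem:filter} is a relative of Davies' efficient covering theorem \cite{Dav}, its extension to general measures by Cs\"ornyei \cite{Cso}, and Falconer's digital sundial theorem \cite{Fal}. Nonlinear versions, including one for radial projections from almost every point of a line, appear in \cite{CMT,CFMMT}. The iterated Venetian blind in Step~1 of its proof is a classical idea from this literature. We need a randomized version that is uniform over every outside viewpoint, so we prove it in full.

\section{Mathematical ingredients}\label{sec:prelim}

\subsection*{Geometric setup}

\textbf{Planes.} Fix $d>k>1$. Let $\Gr$ be the Grassmannian of $k$-dimensional linear subspaces (``planes'') of $\R^d$, and let $\PS$ be the projective space of lines through $0$, with the angle metric. For a line or nonzero vector $x$, let $\Gr_x$ be the set of planes containing $x$, and let $\mu_x$ be its invariant probability measure. The map $x\mapsto\mu_x$ is weakly continuous. Since $k\ge2$, any two of the sets $\Gr_x$ intersect.

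For $A\subset\PS$, write $[A]$ for the set of planes that \emph{meet} $A$, that is, contain a line of $A$. It is open if $A$ is open and closed if $A$ is closed.

\textbf{Losses and the gap profile.} A \emph{loss} is a continuous coercive function $\ell:\R^d\to\R$. The function $\phi(\eta)=\min_{y\in\eta}\ell(y)$ is continuous on $\Gr$. Call its extreme values $\amin=\min\ell$ and $\amax$. Rescaling $\ell$ affects neither the walk nor the gap parameter, so \emph{we assume throughout that $\amax-\amin\le1$}.

The minimum of $\phi$ on each $\Gr_x$ is $\amin$. Its range there is
\[
R(x)\ =\ \max_{\Gr_x}\phi-\amin\ \le\ \ell(x)-\amin .
\]
Writing $\sd$ for standard deviation, define for $R(x)>0$ and $\epsilon\ge0$
\[
\theta(x)=\frac{\sd_{\mu_x}(\phi)}{R(x)}\in(0,\tfrac12],\qquad
\Theta_\ell(\epsilon)=\inf\{\theta(x):R(x)>\epsilon\},
\]
with $\inf\varnothing=\frac12$. The gap parameter of \cite{GMRV} is $\Theta_\ell=\Theta_\ell(0)$. For $\epsilon>0$ we have $\Theta_\ell(\epsilon)>0$, because $\theta(\cdot)$ is continuous and positive on the compact set $\{R\ge\epsilon\}\subset\PS$.

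\textbf{Three elementary facts.} We embed $\Gr$ in $\R^{d\times d}$ by orthogonal projection matrices and use the Euclidean distance, which $O(d)$ preserves. Call a closed subset of $\Gr$ \emph{negligible} if it is $\mu_x$-null for every $x$.

\begin{enumerate}
\item[(A)] \emph{Thickening.} Let closed sets $E_i\subset\Gr$ decrease to $E$. If $\mu_x(E)<\gamma$ for all $x$ in a compact set, then the same holds for some $E_i$. Likewise, suppose the sequence is random with finitely many possible values. If $\Prob(\eta\in E)<\gamma$ for all $\eta$ in a compact set, then the same holds for some $E_i$. In both cases, the points at which the bound fails for $E_i$ form decreasing compact sets with empty intersection.

\item[(B)] \emph{A polynomial on $\Gr$ has at most one level set that is not negligible.} Indeed, $\Gr_x$ is a connected analytic manifold, so a level set either contains it or is $\mu_x$-null, and any two sets $\Gr_x$ intersect. Apply this to the squared length of the projection of a unit vector, whose exceptional value is $1$. It follows that $[\overline V]\setminus[V]$ is negligible whenever $V\subset\PS$ is a finite union of open balls of radius less than $\pi/2$. We call such sets $V$, including $\varnothing$, \emph{simple}.

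\item[(C)] \emph{Grids.} By (B), choose $\omega_0$ so that no matrix entry has an exceptional value in $\omega_0+\mathbb Q$. For $h=2^{-i}$, the half-open cubes of side $h$ with vertex coordinates in $\omega_0+h\Z$ partition $\Gr$ into finitely many \emph{cells} of diameter at most $dh$. These \emph{grids} are nested, and their walls are negligible. The $\Gr_x$ are congruent compact submanifolds of positive dimension, so a set of diameter $r$ has $\mu_x$-measure $O(r)$, uniformly in $x$.
\end{enumerate}

\subsection{The best of $T$ samples}

The first lemma is the sharp form of the step from variance to progress.

\begin{lemma}\label{lem:best}
Let $Z_1,\dots,Z_T$ be independent copies of a random variable $Z\in[0,1]$ with $\sd(Z)\ge\theta>0$. Then $\Ex\min_tZ_t\le1-\kappa_T(\theta)$, and equality holds for a suitable two-valued $Z$. Moreover,
\begin{equation}\label{eq:kappabounds}
\max\Big(\frac1{2\theta},\frac1{2T\theta^2}\Big)\ \le\ \frac1{\kappa_T(\theta)}\ \le\ \frac1{2\theta}+\frac1{T\theta^2}.
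\end{equation}
\end{lemma}

\begin{proof}
Let $g(p)=1-(1-p)^T$, $Y=1-Z$, and $c=\Ex\max_tY_t$. Define $p_0$ by $g(p_0)=c$. We must show $c\ge\kappa_T(\theta)$. If $p_0>\frac12$, then $c>2\theta g(\frac12)\ge\kappa_T(\theta)$. So assume $p_0\le\frac12$.

Let $\nu$ be the image of Lebesgue measure on $[0,1]$ under $y\mapsto\Prob(Y>y)$. Then $c=\int g\,d\nu$, and $Y$ has the law of $\int\one[\xi<p]\,d\nu(p)$ with $\xi$ uniform on $[0,1]$. The variance of this integral is convex in $\nu$. A probability measure with $\int g\,d\nu=c$ is a mixture of such measures having at most two atoms. We may therefore assume that $\nu$ has at most two atoms.

Suppose $\nu=(1-a)\delta_{p_1}+a\delta_{p_2}$ with $p_1<p_0<p_2$. With $v=(1-a)p_1$, the variance of $Y$ is
\[
\Phi(a,v)=a^2p_2(1-p_2)+2a(1-p_2)v+v(1-a-v).
\]
Put $\beta=p_0g(p_2)/c$ and $a_*=c/g(p_2)\in[a,1]$. Since $g(p)/p$ is nonincreasing, we have $p_0\le\beta\le p_2$ and
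\[
v\ \le\ (1-a)g(p_1)\,p_0/c\ =\ p_0-\beta a\ \le\ (1-a)/2 .
\]
The function $\Phi(a,\cdot)$ increases on $[0,(1-a)/2]$, so $\theta^2\le\Phi(a,p_0-\beta a)$. The right side is a quadratic in $a$ with leading coefficient $(p_2-\beta)(1-p_2+\beta)\ge0$. It is thus at most the larger of its values at $0$ and $a_*$, which are $p_0(1-p_0)$ and $a_*^2p_2(1-p_2)$.

In all cases, including $\nu=\delta_{p_0}$, we have found $a'\le1$ and $p$ with $a'g(p)=c$ and $a'\sqrt{p(1-p)}\ge\theta$. Hence $p(1-p)\ge\theta^2$ and $c\ge\theta g(p)/\sqrt{p(1-p)}$. Replacing $p$ by $\min(p,1-p)$ gives $c\ge\kappa_T(\theta)$. For equality, take a minimizer $p$ in (\ref{eq:kappa}), and let $Y$ equal $\theta/\sqrt{p(1-p)}$ with probability $p$ and $0$ otherwise.

Taking $p=\frac12$ in (\ref{eq:kappa}) gives $\kappa_T(\theta)\le2\theta$. Taking $p(1-p)=\theta^2$ gives $\kappa_T(\theta)\le Tp\le2T\theta^2$. Finally, $1/g(p)\le1+1/(Tp)$ and $p\ge\theta^2$ give $\sqrt{p(1-p)}/g(p)\le\frac12+1/(T\theta)$.
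\end{proof}

\subsection{Filters}

The next lemma shrinks an open set so that one family of planes still meets it, while a second family mostly misses it.

\begin{lemma}\label{lem:filter}
Let $F,B\subset\Gr$ be disjoint compact sets, let $U\subset\PS$ be open with $F\subset[U]$, and let $\gamma>0$. There is a random simple set $V$, with finitely many possible values and with $\overline V\subset U$, such that
\begin{enumerate}
\item[(a)] always $F\subset[V]$;
\item[(b)] $\Prob(\eta\in[\overline V])<\gamma$ for every $\eta\in B$;
\item[(c)] always $\mu_x(B\cap[\overline V])<\gamma$ for every $x\in\PS\setminus U$.
\end{enumerate}
\end{lemma}

\paragraph{The role of Lemma~\ref{lem:filter}.} We call $V$ a \emph{filter} for $(F,B,U,\gamma)$. Property (b) will hide wells from an algorithm. Property (c) will control the gap at every point.

\medskip
\begin{proof}
It suffices to find a random compact set $K\subset U$ with these properties. By (A), a small closed neighbourhood of $K$ still satisfies (b) and (c), and we can cover $K$ by finitely many balls inside it. We may also split $F$ into finitely many compact pieces, divide $\gamma$ among them, and take the union of the resulting filters.

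\emph{Step 1: a planar Venetian blind.} Let $L\ge2$ be an integer. Put $\pi_a(u,v)=v-au$, and for $0\le i\le L$ put
\[
\mathbf w_i=(1,\,2+i/L),\qquad
\Lambda_i=\sum_{j<i}L^{-j-1}\{0,\dots,L-1\}\,\mathbf w_j+[0,L^{-i}]\,\mathbf w_i .
\]
The set $\Lambda=\Lambda_L\subset\R^2$ is a union of $L^L$ segments. We claim that
\begin{equation}\label{eq:blind}
\pi_a\Lambda\supset[0,1]\quad(a\le1),\qquad\quad|\pi_a\Lambda|\le3/L\quad(2\le a\le3).
\end{equation}
If $a\le1$, then $1\le\pi_a\mathbf w_0\le\pi_a\mathbf w_1\le\cdots$. Cutting $[0,L^{-i}]$ into $L$ equal parts shows $\pi_a\Lambda_i\subset\pi_a\Lambda_{i+1}$, and $\pi_a\Lambda_0\supset[0,1]$.

If $2\le a\le3$, then $|\pi_a\mathbf w_j|\le1$ for all $j$, and $|\pi_a\mathbf w_i|\le1/L$ for some $i$. Each point of $\Lambda$ has the form $\sum_jt_j\mathbf w_j$ with $0\le t_j\le L^{-j}$, and there are $L^i$ choices for $(t_j)_{j<i}$. Hence $|\pi_a\Lambda|\le L^i(L^{-i-1}+\sum_{j>i}L^{-j})\le3/L$.

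\emph{Step 2: families separated by one slope.} Suppose there are linear coordinates $\R^d=\R^k\times\R^{d-k}$ in which each $\eta\in F\cup B$ is the graph of a matrix $M$. Suppose also that $a(\eta)=M_{11}$ is at most $1$ on $F$ and lies in $[2,3]$ on $B$.

After splitting $F$, we may assume that there are $p\in\R^k\setminus\{0\}$ and a closed ball $Q\subset\R^{d-k}$ with two properties: the lines through $\{p\}\times Q$ lie in $U$, and $z(\eta):=Mp\in\inte Q$ for all $\eta\in F$. For $h>0$ and $\omega\in[0,1)$, let $K$ consist of the lines through the vectors
\[
(p+hue_1,\,y)\quad\text{with}\quad y\in Q,\quad(u,v)\in\Lambda,\quad y_1/h-\omega-v\in\Z .
\]
For small $h$ this is a compact subset of $U$. The graph of $M$ meets $K$ exactly when some $(u,v)\in\Lambda$ satisfies
\begin{equation}\label{eq:meet}
z+huMe_1\in Q\qquad\text{and}\qquad z_1/h-\omega\in\pi_a(u,v)+\Z .
\end{equation}
On $F$ the first condition is automatic for small $h$, and the second can be met by (\ref{eq:blind}). This proves (a).

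Take $\omega$ uniform on $\{0,\frac1N,\dots,\frac{N-1}N\}$. By (\ref{eq:blind}), a fixed $\eta\in B$ meets $K$ with probability at most $3/L+L^L/N$. Choosing $L>5/\gamma$ and then $N$ large proves (b).

For (c), let $\Omega$ be the open set of graphs $\eta$ for which the line through $(p,z(\eta))$ lies in $U$. By the first condition in (\ref{eq:meet}), one compact set $B'\subset B\cap\Omega$ contains $B\cap[K]$ for all small $h$ and all $\omega$. Since $\Lambda$ is compact, an open set that contains $\pi_{a_0}\Lambda$ also contains $\pi_a\Lambda$ for $a$ near $a_0$. A partition of unity therefore gives finitely many continuous functions $\chi_i\ge0$, compactly supported in $\Omega$, and $1$-periodic open sets $I_i\subset\R$ such that
\[
\one_{B'}\le\sum_i\chi_i\le1,\qquad|I_i\cap[0,1]|\le4/L,\qquad\pi_{a(\eta)}\Lambda\subset I_i\ \text{ on }\operatorname{supp}\chi_i .
\]
They do not depend on $h$ or $\omega$.

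We claim that for $x\notin U$ the image of $\chi_i\mu_x$ under $z$ has a density $\varrho_i(x,\cdot)$, and that $\varrho_i$ is continuous with compact support on $(\PS\setminus U)\times\R^{d-k}$. If $\Gr_x$ misses $\operatorname{supp}\chi_i$, the same holds near $x$ and the density is zero. Otherwise $x$ is spanned by $(p',Mp')$ for some graph in $\Omega$, and $p'$ is not parallel to $p$ because $x\notin U$. Complete $p',p$ to a basis $p',p,p_3,\dots,p_k$. For $x'$ near $x$, the vectors $Mp,Mp_3,\dots,Mp_k$ are coordinates on the graphs through $x'$. In these coordinates $\mu_{x'}$ has a density that is jointly continuous in $x'$ and the coordinates. Multiplying by $\chi_i$ and integrating out $Mp_3,\dots,Mp_k$ proves the claim.

By (\ref{eq:meet}) and the uniform continuity of the $\varrho_i$,
\[
\mu_x(B\cap[K])\ \le\ \sum_i\int\varrho_i(x,z)\,\one_{I_i}(z_1/h-\omega)\,dz\ \le\ \frac4L+o(1)
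\]
as $h\to0$, uniformly in $x\notin U$ and $\omega$. This proves (c).

\emph{Step 3: the general case.} Any two distinct planes $\eta_0,\eta_1$ have a common complement. So there are coordinates in which $\eta_0$ is the graph of $0$ and $\eta_1$ is a graph with $M_{11}=5/2$. The hypothesis of Step~2 then holds for neighbourhoods of $\eta_0$ and $\eta_1$. By compactness of $F\times B$, we can write $F=\bigcup F_i$ and $B=\bigcup B_j$ as finite unions of compact sets so that every pair $(F_i,B_j)$ satisfies that hypothesis. The hypothesis does not involve $U$.

For each $i$, apply Step~2 to $B_1,B_2,\dots$ in turn, with new randomness each time and with the previous output in place of $U$. Properties (b) and (c) pass to subsets, and a point outside $U$ lies outside every later set. If the tolerances sum to less than $\gamma$, the union over $i$ of the final outputs is the required filter.
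\end{proof}

\subsection{Random labels seen from every point}

The measures $\mu_x$ are mutually singular, so a law of large numbers that holds for all of them at once requires an argument.

\begin{lemma}\label{lem:labels}
Let $\nu$ be a finitely supported law and $\gamma>0$. Every sufficiently fine grid has the following property. Give its cells independent labels with law $\nu$, let $S(\eta)$ be the label of the cell of $\eta$, and let $E$ be any fixed union of cells. Then with probability at least $1-\gamma$,
\[
\sum_s\big|\mu_x(E\cap\{S=s\})-\nu(s)\mu_x(E)\big|\le\gamma\qquad\text{for all }x\in\PS.
\]
\end{lemma}

\begin{proof}
Fix $s$ and put $\psi=\one_E\cdot(\one[S=s]-\nu(s))$. By Markov's inequality it suffices to show that $\Ex\sup_x|\int\psi\,d\mu_x|\to0$ as the side $h$ tends to $0$, uniformly in $E$. Fix a line $x_0$ and draw $L=\lceil h^{-1/3}\rceil$ independent planes $\zeta_i$ from $\mu_{x_0}$. By invariance and Jensen's inequality,
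\[
\sup_x\Big|\int\psi\,d\mu_x\Big|\ \le\ \Ex_\zeta\sup_{g\in O(d)}\Big|\frac1L\sum_{i=1}^L\psi(g\zeta_i)\Big| .
\]
Except with probability $O(L^2h)$, the $\zeta_i$ are pairwise more than $dh$ apart. Fix such $\zeta_i$. For every $g$, the planes $g\zeta_i$ lie in distinct cells, so the terms $\psi(g\zeta_i)$ are independent, centred, and bounded by $1$.

The list of these cells is determined by the signs of $O(L/h)$ affine functions of $g\otimes g\in\R^{d^4}$. An arrangement of $N$ hyperplanes in a fixed space $\R^v$ has $O(N^v)$ faces, so there are only $h^{-O(1)}$ lists. Hoeffding's inequality and a union bound show that the supremum has expectation $O(\sqrt{\log(1/h)/L})$ over the labels. Both this and $L^2h$ tend to $0$.
\end{proof}

\section{Stochastic global optimization: algorithm and sharp guarantees}\label{sec:upper}

\subsection{Random-subspace walk}

Algorithm~\ref{alg:walk} is the walk of \cite{GMRV}, run for a prescribed number of rounds in place of their stopping rule. We write $\mu_0$ for the invariant probability measure on all of $\Gr$. The black box selects its minimizer measurably from the restriction of $\ell$ to the plane.

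\begin{algorithm}
\caption{Random-subspace walk \cite{GMRV}}\label{alg:walk}
\begin{algorithmic}[1]
\Require A loss $\ell$, integers $n,T\ge1$, and a black box that minimizes $\ell$ on planes.
\State $x_0\gets0$
\For{$i=0,\dots,n-1$}
\State Draw $T$ independent planes from $\mu_{x_i}$ and minimize $\ell$ on each
\State Let $x_{i+1}$ be the best of the $T$ minimizers
\EndFor
\State \Return $x_n$
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of convergence}

Put $\varepsilon_0=1$ and $\varepsilon_i=\ell(x_i)-\amin$ for $i\ge1$. This sequence is nonincreasing. Fix $\epsilon\ge0$ and $0<\theta\le\Theta_\ell(\epsilon)$, and write $\langle u\rangle=u\,\one[u>\epsilon]$.

For $x\ne0$ and $\eta\sim\mu_x$, define $Z=(\phi(\eta)-\amin)/R(x)$ if $R(x)>\epsilon$. Otherwise let $Z$ be a fair coin with values $0$ and $1$. In either case $Z\in[0,1]$ and $\sd(Z)\ge\theta$. Also
\[
\langle\phi(\eta)-\amin\rangle\le\langle\varepsilon_i\rangle Z\qquad\text{whenever }R(x)\le\varepsilon_i .
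\]
If $x_i\ne0$, we apply this with $x=x_i$. If $x_i=0$, then $R(x)\le\varepsilon_i$ for every $x$, and we generate each plane by first drawing its own uniform line $x$ and then $\eta\sim\mu_x$. The variance of a mixture is at least the average of the variances, so again $\sd(Z)\ge\theta$. In both cases,
\begin{equation}\label{eq:step}
\langle\varepsilon_{i+1}\rangle\ \le\ \langle\varepsilon_i\rangle\min_{t\le T}Z_t ,
\end{equation}
where, given the past, the $Z_t$ satisfy the hypotheses of Lemma~\ref{lem:best}.

Take first $\epsilon=0$. Iterating (\ref{eq:step}) gives $\Ex\,\varepsilon_n\le(1-\kappa_T(\theta))^n$. More generally, if the batch contains $s$ disjoint groups of size $T_0$, then $(\min_tZ_t)^s$ is at most the product of the $s$ independent group minima. This gives $\Ex\,\varepsilon_n^s\le(1-\kappa_{T_0}(\theta))^{sn}$.

Now let the walk run indefinitely, and let $\tau_i$ be the first $n\ge0$ with $\varepsilon_n\le2^{-i}$. Take $\epsilon=2^{-i}$ and $\theta=\theta_i\le\Theta_\ell(2^{-i})$. Starting (\ref{eq:step}) at time $\tau_{i-1}$ and applying Markov's inequality, we get
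\[
\Prob(\tau_i-\tau_{i-1}>r)\ \le\ 2\big(1-\kappa_T(\theta_i)\big)^r .
\]
Summing over $r\ge0$ and using (\ref{eq:kappabounds}) yields $\Ex(\tau_i-\tau_{i-1})\le2/\kappa_T(\theta_i)\le3w_i$. We have proved the following.

\begin{theorem}\label{thm:upper}
Let $\ell$ be a loss, scaled so that $\amax-\amin\le1$, and let $T\ge1$.
\begin{enumerate}
\item[(a)] If $\Theta_\ell\ge\theta>0$, then for all $n\ge1$ the walk satisfies
\[
\Ex\big[\ell(x_n)-\amin\big]\ \le\ \big(1-\kappa_T(\theta)\big)^n .
\]
For all positive integers $s,T_0$ with $sT_0\le T$ and all $\epsilon>0$,
\[
\Prob\big(\ell(x_n)-\amin>\epsilon\big)\ \le\ \epsilon^{-s}\big(1-\kappa_{T_0}(\theta)\big)^{sn}.
\]
\item[(b)] With no assumption on $\Theta_\ell$, let $0<\theta_i\le\Theta_\ell(2^{-i})$ for $1\le i\le m$. The expected number of rounds until $\ell(x_n)-\amin\le2^{-m}$ is at most $3W$, with $W$ as in (\ref{eq:W}).
\end{enumerate}
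\end{theorem}

\noindent\textbf{Remarks:}
\begin{enumerate}
\item For $T_0=\lceil2/\theta\rceil$, inequality (\ref{eq:kappabounds}) gives $\kappa_{T_0}(\theta)\ge\theta$. So the error exceeds $(1-\theta/\sqrt2)^n$ with probability at most $\exp(-\lfloor T/T_0\rfloor\,n\theta/4)$. For fixed $T\ge T_0$ this tends to $0$ as $n$ grows, whereas the failure bound of \cite{GMRV} tends to $1$.

\item In \cite{GMRV} the first round is governed by a separate parameter $\delta=\sd_{\mu_0}(\phi)/(\sqrt2(\amax-\amin))$. Theorem~\ref{thm:upper} does not need it. Applying Lemma~\ref{lem:best} directly to that round allows the first factor to be replaced by $1-\kappa_T(\sqrt2\delta)$.

\item Part (b) covers losses for which the gap parameter gives no information. For example, let $\ell(y)=G(|y-e_1|)$ with $G(r)$ a positive multiple of $1/\log(1+1/r)$. If $e_1$ is at distance $r$ from the line $x$, then its distance from $\eta\sim\mu_x$ is $r\xi$, where the law of $\xi\in(0,1]$ does not depend on $x$. Since $G(r\xi)/G(r)\to1$ as $r\to0$, we have $\Theta_\ell=0$.
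\end{enumerate}

\section{Optimality of the walk}\label{sec:lower}

An \emph{$(n,T)$-algorithm} is a measurable randomized procedure that runs for $n$ rounds. In each round it chooses $T$ planes, using everything seen so far, and receives the entire restriction of $\ell$ to each. It then outputs a point $\hat x\in\R^d$, which need not lie on a queried plane. Algorithm~\ref{alg:walk} is an example.

\begin{theorem}\label{thm:lower}
Let $d>k>1$ and $n,T\ge1$, and fix any $(n,T)$-algorithm. Losses are scaled so that $\amax-\amin\le1$.
\begin{enumerate}
\item[(a)] Let $0<\theta<\frac12$. Let $Z_{r,t}$ be independent copies of any $Z\in[0,1]$ with $\sd(Z)\ge\theta$. For every continuous nondecreasing $\psi:[0,\infty)\to[0,\infty)$,
\[
\sup_{\ell:\ \Theta_\ell\ge\theta}\Ex\,\psi\big(\ell(\hat x)-\amin\big)\ \ge\ \Ex\,\psi\Big(\prod_{r=1}^n\min_{t\le T}Z_{r,t}\Big).
\]
In particular the worst-case expected error is at least $(1-\kappa_T(\theta))^n$, and (\ref{eq:minimax}) holds.
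\item[(b)] Let $\frac1{16}\ge\theta_1\ge\dots\ge\theta_m>0$. Over the losses with $\Theta_\ell(2^{-i})\ge\theta_i$ for all $i\le m$,
\[
\inf_\ell\ \Prob\big(\ell(\hat x)-\amin\le2^{-m}\big)\ \le\ 50\,n/W .
\]
\end{enumerate}
\end{theorem}

Both parts follow from a reduction to a game on the integers. Let $\nu_1,\nu_2,\dots$ be finitely supported laws on $\{0,1,2,\dots\}$. The \emph{ladder game} starts at $J_0=0$. In round $r$ the player uses the past to pick at most $T$ rungs $b_t\in\{1,\dots,J_{r-1}+1\}$, with repetition allowed. Independent samples $S_t\sim\nu_{b_t}$ are drawn, and $J_r$ is the largest of $J_{r-1}$ and the numbers $b_t+S_t$.

\begin{proposition}\label{prop:ladder}
Let $0<q<1$ and $0<\gamma<\frac14$, and let $\sigma_j=\sd(q^S)$ for $S\sim\nu_j$. There is a random loss with $\amin=0$ and $\amax\le1$ that has the following properties.
\begin{enumerate}
\item[(i)] With probability at least $1-\gamma$, for every $x$ with $R(x)>0$ there is $j\ge0$ such that
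\[
R(x)\le q^{j-1}\quad\text{and}\quad\theta(x)\ge\min(\sigma_{j+1},\sigma_{j+2})-3(1-q)-2\sqrt\gamma .
\]
\item[(ii)] The run of any $(n,T)$-algorithm on this loss can be coupled with a play of the ladder game so that $\ell(\hat x)\ge q^{J_n}$ with probability at least $1-(nT+1)\gamma$.
\end{enumerate}
\end{proposition}

The next three subsections prove the proposition.

\subsection{Construction of the loss}

\textbf{Grids and filters.} We first make a sequence of deterministic choices. They consist of nested partitions $\cF_0=\{\Gr\},\cF_1,\cF_2,\dots$ and a finite list of \emph{possible wells} at each level. The only possible well of level $0$ is $\PS$. Cells of different levels count as different objects. We write $C_j(\eta)$ for the level-$j$ cell containing $\eta$, and the \emph{parent} of a cell is the cell one level coarser that contains it. Put $\gamma_j=2^{-j}\gamma$, and $\gamma_C=\gamma_j/|\cF_j|$ for $C\in\cF_j$.

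At stage $j\ge1$, choose a grid $\cF_j$ so fine that the following hold.
\begin{enumerate}
\item[(G1)] Every $C\in\cF_j$ has $\mu_x(C)\le\gamma_j$ for all $x$. If $j\ge2$, Lemma~\ref{lem:labels} holds with $\nu_{j-1}$ and $\gamma_j$.
\item[(G2)] If $j\ge2$, let $V(D,U)$ be any filter chosen at stage $j-1$, as described below. For each $C\in\cF_j$ outside $D$, the probability that $C$ intersects $[V(D,U)]$ is less than $\gamma_D$. Moreover, the union of all cells outside $D$ that intersect $[V(D,U)]$ always has $\mu_x$-measure less than $\gamma_D$, for every $x\notin U$.
\end{enumerate}
Next, by (A)--(C), choose a compact set $\Gamma_j\subset\Gr$ with $\mu_x(\Gamma_j)\ge1-\gamma_j$ for all $x$. We require it to avoid the walls of $\cF_j$ and the set $[\overline V]\setminus[V]$ for every possible well $V$ of level $j-1$.

Finally, for each $C\in\cF_j$ and each union $U$ of possible wells of level $j-1$, choose a filter $V(C,U)$ for
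\[
\big(\,C\cap\Gamma_j\cap[U],\ \ \Gr\setminus\inte C,\ \ U,\ \ \gamma_C\,\big).
\]
By the choice of $\Gamma_j$, the first set is compact and lies in $\inte C$, so Lemma~\ref{lem:filter} applies. The values of these filters are the possible wells of level $j$. Condition (G2) can be met at the next stage: apply (A), with properties (b) and (c), to the closed neighbourhoods in $\Gr$ of $[\overline{V(C,U)}]\setminus\inte C$.

\textbf{Wells.} Give each cell $C$ of level $j\ge1$ a uniform \emph{seed} $\xi_C\in[0,1]$, which supplies the randomness for its filters. If $j\ge2$, also give it a \emph{label} $S_C\sim\nu_{j-1}$. All seeds and labels are independent. Let $V_\Gr=\PS$. For $j=1,2,\dots$, define the \emph{well} $V_C$ of each $C\in\cF_j$ by the following rules.
\begin{enumerate}
\item[(R1)] Let $\cN(C)=\{D\in\cF_{j-1}:C\cap[V_D]\ne\varnothing\}$ and $U_C=\bigcup_{D\in\cN(C)}V_D$.
\item[(R2)] The cell $C$ is \emph{fresh} if $j=1$, or if its parent is fresh and $\cN(C)$ contains a cell other than its parent.
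\item[(R3)] A fresh cell is \emph{active}. If $C$ is not fresh, let $b$ be the level of its last fresh ancestor, and let $C^*\supset C$ be the cell of level $b+1$. Then $C$ is active if and only if $j\le b+S_{C^*}$.
\item[(R4)] If $C$ is active, $V_C$ is the value of $V(C,U_C)$ at the seed $\xi_C$. Otherwise $V_C=\varnothing$.
\end{enumerate}
For a plane $\eta$, let $b(\eta)$ be the last level at which $C_j(\eta)$ is fresh. When $b=b(\eta)$ is finite, rule (R3) says that
\begin{equation}\label{eq:life}
C_j(\eta)\text{ is active}\iff j\le\lambda(\eta):=b+S_{C_{b+1}(\eta)} .
\end{equation}
Thus a plane descends as long as it meets the wells of other cells. It then draws one label, which says how much further its own wells will carry it.

\textbf{The loss.} Let $A_j=\bigcup_{C\in\cF_j}V_C$, so that $A_0=\PS$ and $\overline{A_{j+1}}\subset A_j$. The wells of levels $j$ and $j+1$ have finitely many possible configurations. Hence there is a deterministic $r_j>0$ for which the continuous function
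\[
H_j(x)=\min\Big(1,\ r_j^{-1}\max_{C\in\cF_j}\dist(x,\PS\setminus V_C)\Big)
\]
always equals $1$ on $A_{j+1}$. It vanishes outside $A_j$. With $q^\infty=0$, put
\begin{equation}\label{eq:loss}
f=q^{\,\sum_{j\ge1}H_j},\qquad\ell(y)=2\big||y|-1\big|+\min(|y|,1)\,f(\R y),\qquad\ell(0)=2 .
\end{equation}
Truncating the sum after $J$ terms changes $f$ by at most $q^J$, so $f$ is continuous. Therefore $\ell$ is continuous and coercive. Its minimum on a line $x$ is $f(x)\in[0,1]$, so $\phi(\eta)$ is the minimum of $f$ over the lines of $\eta$. Moreover,
\begin{equation}\label{eq:levels}
q^j\le f\le q^{j-1}\ \text{ on }A_j\setminus A_{j+1},\qquad f=0\ \text{ on }\bigcap_jA_j .
\end{equation}
The restriction of $\ell$ to a plane depends only on the wells which that plane meets.

\subsection{The gap at every point}

Fix any outcome of the seeds and labels, and a line $x\in A_j\setminus A_{j+1}$. For $1\le i\le j$ choose $D_i\in\cF_i$ with $x\in V_{D_i}$. Call $\eta\in\Gr_x$ \emph{typical} if
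\begin{enumerate}
\item[(T1)] $\eta\in\Gamma_i$ for all $i\ge1$;
\item[(T2)] $\eta\notin D_1\cup\dots\cup D_j$;
\item[(T3)] $\cN(C_{i+1}(\eta))\subset\{C_i(\eta)\}$ for all $i\ge j+2$.
\end{enumerate}
Each condition fails on a set of $\mu_x$-measure at most $\gamma$. For (T1) this is the choice of $\Gamma_i$, and for (T2) it is (G1). For (T3) it is (G2), because a cell $D$ of level $i\ge j+2$ has $U_D\subset A_{j+1}$, and so $x\notin U_D$.

Let $\eta$ be typical. By (T2), its cells of levels $1,\dots,j+1$ are fresh. By (T3), its cell of level $j+3$ is not. Hence $b(\eta)\in\{j+1,j+2\}$.

We claim that $\lambda=\lambda(\eta)$ is the largest $i$ for which $\eta$ meets $A_i$. If $\eta$ meets $A_{i-1}$ and $i\le\lambda$, then $C=C_i(\eta)$ is active and $\eta\in C\cap\Gamma_i\cap[U_C]$, so $\eta$ meets $V_C$. By induction, $\eta$ meets $A_\lambda$. At level $\lambda+1\ge j+2$ its own well is empty by (\ref{eq:life}), and it meets no other well by (T3). This proves the claim, and (\ref{eq:levels}) gives
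\begin{equation}\label{eq:phi}
q^{\lambda(\eta)}\ \le\ \phi(\eta)\ \le\ q^{\lambda(\eta)-1}.
\end{equation}
Typical planes exist, since $3\gamma<1$, and they meet $A_{j+1}$. It follows by induction that every $A_j$ is nonempty. By compactness $\bigcap_jA_j\ne\varnothing$, and so $\amin=0$.

We now use the randomness of the labels. For $i\ge2$, let $E_i$ be the union of the fresh cells of level $i$. It is determined by the seeds and labels of levels less than $i$. Conditioning on these, apply Lemma~\ref{lem:labels} to the level-$i$ labels on $\Gr\setminus E_i$ and to the level-$(i+1)$ labels on $E_i$. With probability at least $1-\sum_{i\ge2}(\gamma_i+\gamma_{i+1})\ge1-\gamma$, all of these conclusions hold. Assume that they do.

Let $R(x)>0$. Then $f(x)>0$, so $x\in A_j\setminus A_{j+1}$ for some $j$, and $R(x)\le f(x)\le q^{j-1}$. Define $S^*(\eta)$ to be the label of $C_{j+2}(\eta)$ if $\eta\notin E_{j+2}$, and the label of $C_{j+3}(\eta)$ otherwise. Under $\mu_x$, the law of $S^*$ is within total variation distance $\gamma$ of a mixture of $\nu_{j+1}$ and $\nu_{j+2}$. Let $S$ have the law of this mixture. Then $\sd(q^S)\ge\min(\sigma_{j+1},\sigma_{j+2})$.

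For typical $\eta$ we have $\lambda(\eta)=b(\eta)+S^*(\eta)$. By (\ref{eq:phi}), the variable $X=\phi/q^{j-1}$ then lies between $q^{S^*+3}$ and $q^{S^*}$. Both $X$ and $q^S$ take values in $[0,1]$. They can be coupled to differ by at most $3(1-q)$ outside an event of probability $4\gamma$. Hence
\[
\theta(x)\ \ge\ \sd_{\mu_x}(X)\ \ge\ \sd(q^S)-3(1-q)-2\sqrt\gamma .
\]
This proves part (i) of Proposition~\ref{prop:ladder}.

\subsection{What an algorithm can learn}

Condition on the internal randomness of the algorithm. We may assume $\hat x\ne0$, since every unit vector has smaller loss than $0$.

\textbf{A simulated run.} We answer the queries using only cells that the algorithm has visited. Let $\cK_0=\{\Gr\}$, and let $\cK_r$ be the set of all cells that contain a plane queried in the first $r$ rounds of the simulated run.

In round $r$ the simulator treats the cells $C\in\cK_r\setminus\cK_{r-1}$ in order of level. It applies (R1)--(R4) to its own recorded wells, with one change: $\cN(C)$ is formed only from the parent of $C$ and the cells of $\cK_{r-1}$. It reads a seed or label only when a rule calls for it, and it never revises a record. It answers each query by (\ref{eq:loss}), treating all unrecorded wells as empty.

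\textbf{The simulated run is a ladder game.} Let $b(\eta)$ and $\lambda(\eta)$ now refer to the records. Let $J_r$ be the largest $\lambda(\eta)$ among the queries of the first $r$ rounds, with $J_0=0$. Suppose inductively that every nonempty recorded well of $\cK_{r-1}$ has level at most $J_{r-1}<\infty$, and let $\eta$ be a query of round $r$.

By (R2), the freshness of the cells of $\eta$ depends only on $\eta$ and on the records of $\cK_{r-1}$. Thus $b(\eta)$ is known before any new variable is read, and $b(\eta)\le J_{r-1}+1$. The only label needed for $\eta$ is that of $C_{b(\eta)+1}(\eta)$.

If this cell contains a query $\eta'$ of an earlier round, then $\lambda(\eta)=\lambda(\eta')\le J_{r-1}$. Otherwise its label has not been read. Given the past, that label has law $\nu_{b(\eta)}$, and the labels of distinct unread cells are independent. There are at most $T$ such cells, so the passage from $J_{r-1}$ to $J_r$ is a round of the ladder game. By (\ref{eq:life}), the inductive hypothesis now holds for $\cK_r$.

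\textbf{The simulated run is usually the real one.} Here $V_D$ denotes the true well. Say that a cell $D$ of level $j\ge1$ causes an \emph{accident} in either of the following cases:
\begin{itemize}
\item a simulated query $\eta$ of some round $r$ has $D\notin\cK_{r-1}$, $\eta\notin D$, and $C_{j+1}(\eta)\cap[V_D]\ne\varnothing$;
\item $D\notin\cK_n$, and the line through the simulated output lies in $V_D$.
\end{itemize}
Fix $D$ and one of the $nT$ queries, and condition on all variables except $\xi_D$. This fixes $U_D$ and whether $D$ is active. The simulator does not read $\xi_D$ before visiting $D$. So the conditioning also decides whether $D\notin\cK_{r-1}$, and in that case it fixes the query $\eta$. By (G2), an accident of the first kind has probability at most $\gamma_D$.

The same bound holds for the output, since by (G1) some plane through it lies outside $D$. Summing over all $D$, the queries, and the output, the probability of any accident is at most $(nT+1)\gamma$.

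Suppose there is no accident. For every query $\eta$ of round $r$ and every $j\ge0$, the true set $\cN(C_{j+1}(\eta))$ is then contained in $\cK_{r-1}\cup\{C_j(\eta)\}$. By induction on rounds and levels, every record agrees with the true construction. The same inclusion shows that every well met by $\eta$ is recorded. Thus all simulated answers are correct, and the two runs coincide.

Finally, the line through $\hat x$ lies in no unrecorded well, and the nonempty recorded wells have level at most $J_n$. So this line lies outside $A_{J_n+1}$, and $\ell(\hat x)\ge q^{J_n}$ by (\ref{eq:levels}). This completes the proof of Proposition~\ref{prop:ladder}.

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}[Proof of (a)]
Mixing the law of $Z$ with an arbitrarily small amount of a fair coin makes $\sd(Z)>\theta$, because $\theta<\frac12$. By continuity we may assume this strict inequality.

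Given $q$, choose an integer $s_0$ with $q^{s_0}\le1-q$, and let $S=\min(\lfloor\log_qZ\rfloor,s_0)$. Then $0\le q^S-Z\le1-q$. Apply Proposition~\ref{prop:ladder} with every $\nu_j$ equal to the law of $S$. For $q$ near $1$ and $\gamma$ small, part (i) gives $\Theta_\ell\ge\theta$ with probability at least $1-\gamma$.

Add unused independent samples so that each round of the game has exactly $T$. Then $J_r\le J_{r-1}+1+\max_tS_{r,t}$, where the $S_{r,t}$ are independent copies of $S$. Outside an event of probability $(nT+2)\gamma$, we therefore have both
\[
\Theta_\ell\ge\theta\qquad\text{and}\qquad\ell(\hat x)\ \ge\ q^n\prod_{r=1}^n\min_tq^{S_{r,t}} .
\]
The loss is independent of the internal randomness of the algorithm. Averaging over the loss shows that the supremum in (a) is at least
\[
\Ex\,\psi\Big(q^n\prod_{r=1}^n\min_tZ_{r,t}\Big)-(nT+2)\gamma\,\psi(1).
\]
Let $\gamma\to0$ and then $q\to1$. For the last assertion, take $\psi(u)=u$ and the extremal $Z$ of Lemma~\ref{lem:best}.
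\end{proof}

\begin{proof}[Proof of (b)]
Let $N\ge8$ be a large multiple of $4$, and let $q=2^{-1/N}$. Put
\[
(s_i,p_i)=\begin{cases}(\lceil4\theta_iN\rceil,\ \tfrac12)&\text{if }T\theta_i\ge1,\\[2pt](N/4,\ 100\,\theta_i^2)&\text{if }T\theta_i<1.\end{cases}
\]
Then $s_i\le N/4$ and $p_i\le\frac12$. Say that $S$ has \emph{type $i$} if it equals $s_i$ with probability $p_i$ and $0$ otherwise. Since $1-2^{-u}\ge0.63\,u$ on $[0,\frac14]$ and $\theta_i\le\frac1{16}$, in both cases
\[
\sd(q^S)=(1-q^{s_i})\sqrt{p_i(1-p_i)}\ \ge\ 1.2\,\theta_i .
\]
Let $\nu_j$ have type $i$, where $i\in\{1,\dots,m\}$ is least with $j\le iN+2$. If there is no such $i$, use type $m$.

If $R(x)>2^{-i}$, then the index $j$ in Proposition~\ref{prop:ladder}(i) satisfies $j\le iN$, and so $\sigma_{j+1},\sigma_{j+2}\ge1.2\,\theta_i$. For large $N$ and small $\gamma$, the loss thus has the required profile with probability at least $1-\gamma$.

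Consider the windows $I_i=[(i-\frac12)N,\,iN]$ and the potential
\[
\Psi(J)=\frac2N\sum_{i=1}^mw_i\,\big|[0,J]\cap I_i\big| .
\]
One round increases $J$ by at most $1+N/4\le N/2$. So, given $J_{r-1}$, at most one window $I_i$ can contribute to the increase of $\Psi$. A rung $b$ can contribute only if $b-1\le J_{r-1}<iN$ and $b+N/4>(i-\frac12)N$. These inequalities force $\nu_b$ to have type $i$. The expected increase of $\Psi$ in one round is therefore at most
\[
\max_{i\le m}\ \frac{2w_i}N\big(1+s_i\min(1,Tp_i)\big)\ \le\ 50+o(1)\qquad(N\to\infty).
\]
If $q^{J_n}\le\ell(\hat x)\le2^{-m}$, then $J_n\ge mN$ and $\Psi(J_n)=W$. By Markov's inequality and Proposition~\ref{prop:ladder}(ii), the algorithm succeeds on the random loss with probability at most $(50+o(1))n/W+(nT+1)\gamma$. Conditioning on the required profile multiplies this bound by at most $1/(1-\gamma)$. Let $\gamma\to0$ and then $N\to\infty$.
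\end{proof}

\section{Discussion}\label{sec:disc}

Identity (\ref{eq:minimax}) determines the worst-case expected error under the hypothesis of \cite{GMRV}. The same argument shows that the walk is exactly minimax for every moment of the error. Indeed, for $s>0$, inequality (\ref{eq:step}) bounds the $s$-th moment by the $n$-th power of $\sup\Ex(\min_tZ_t)^s$, taken over $Z\in[0,1]$ with $\sd(Z)\ge\theta$. Theorem~\ref{thm:lower}(a) with $\psi(u)=u^s$ matches this bound. The walk achieves it without knowing $\theta$ or $s$, and it remembers only its current point.

These are worst-case statements. The hard losses depend on $n$ and $T$, and we have no control on their modulus of continuity. A quantitative regularity assumption, combined with a gap, may allow faster methods. We have also not estimated the gap profile for any concrete class of models. By Theorem~\ref{thm:upper}(b), any such estimate gives a convergence rate, even when the gap parameter is zero.

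\begin{thebibliography}{GMRV26}
\small

\bibitem[BD00]{BD} R.~Bhatia and C.~Davis. A better bound on the variance. \emph{Amer. Math. Monthly} 107 (2000).

\bibitem[CMO21]{CMO} C.~Cartis, E.~Massart, and A.~Otemissov. Global optimization using random embeddings. arXiv:2107.12102, 2021.

\bibitem[CFM+26]{CFMMT} A.~Chang, R.~Fraser, A.~McDonald, M.~Meyer, and K.~Taylor. Prescribed projections for a general class of maps and efficient covering by variable plane curves. arXiv:2609.31602, 2026.

\bibitem[CMT23]{CMT} A.~Chang, A.~McDonald, and K.~Taylor. Prescribed projections and efficient coverings by curves in the plane. arXiv:2310.08776, 2023.

\bibitem[Cs01]{Cso} M.~Cs\"ornyei. How to make Davies' theorem visible. \emph{Bull. London Math. Soc.} 33 (2001).

\bibitem[Dav52]{Dav} R.~O.~Davies. On accessibility of plane sets and differentiation of functions of two real variables. \emph{Proc. Cambridge Philos. Soc.} 48 (1952).

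\bibitem[DJW12]{DJW} B.~Doerr, D.~Johannsen, and C.~Winzen. Multiplicative drift analysis. \emph{Algorithmica} 64 (2012).

\bibitem[Fal86]{Fal} K.~J.~Falconer. Sets with prescribed projections and Nikodym sets. \emph{Proc. London Math. Soc.} (3) 53 (1986).

\bibitem[GMT06]{GMT} S.~Goel, R.~Montenegro, and P.~Tetali. Mixing time bounds via the spectral profile. \emph{Electron. J. Probab.} 11 (2006).

\bibitem[GMRV26]{GMRV} K.~Gupta, S.~D.~Miller, P.~Ravikumar, and R.~Venkatesan. Stochastic global optimization of continuous functions via random walks on Grassmannians. arXiv:2605.14151, 2026.

\bibitem[LK99]{LK} L.~Lov\'asz and R.~Kannan. Faster mixing via average conductance. In \emph{Proc. 31st ACM Symposium on Theory of Computing}, 1999.

\bibitem[SMG11]{SMG} S.~U.~Stich, C.~L.~M\"uller, and B.~G\"artner. Optimization of convex functions with Random Pursuit. arXiv:1111.0194, 2011.

\bibitem[VC71]{VC} V.~N.~Vapnik and A.~Ya.~Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory Probab. Appl.} 16 (1971).

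\bibitem[WS16]{WS} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. In \emph{Advances in Neural Information Processing Systems} 29, 2016.

\bibitem[Yao77]{Yao} A.~C.-C.~Yao. Probabilistic computations: toward a unified measure of complexity. In \emph{Proc. 18th IEEE Symposium on Foundations of Computer Science}, 1977.

\end{thebibliography}
\end{document}
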